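# Competitive location and pricing off the line: tight lower bounds against a single competitor

Claude

*Autonomous unpublished manuscript*

*Keywords:* Pricing; Location; Sequential games; Computational complexity; Exponential Time Hypothesis

**Abstract.** A firm opens and prices facilities at some of $m$ candidate sites, against a competitor that holds one facility. Customers minimize price plus distance. Arbib, Pınar and Tonelli (2020) solved this problem on a line in polynomial time, together with the three-level problem of choosing the competitor's price, and left the plane open.

We prove that both problems are strongly $\mathcal{NP}$-hard in the plane under every $\mathcal L_t$-norm, $t=1,2,\dots,\infty$, even with no opening costs and with the market confined to an arbitrarily thin strip. It is already hard to decide whether the competitor can earn anything.

For the two-level problem with input length $N$, we find a $(1-\varepsilon)$-optimal solution in the plane in time $(N/\varepsilon)^{O(\sqrt m)}$. Under the Exponential Time Hypothesis the order of this exponent is optimal, and in Euclidean three-space the optimal order is $m$. Among minor-closed classes of networks, polynomial solvability extends to trees and, unless $\mathcal P=\mathcal{NP}$, no further.

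## 1. Introduction

In this paper we ask how far the algorithms of Arbib, Pınar, and Tonelli (2020) can be carried beyond a linear market. In their model Firm A announces its prices, Firm B then opens and prices facilities, and each customer buys where price plus transportation cost is least. The two-level problem seeks the best reaction of B, and the three-level problem the best prices for A.

On a line, both problems are polynomial if A has one facility, and the two-level problem is $\mathcal{NP}$-hard if A has two. Hence only a single competing facility leaves hope for exact polynomial algorithms in richer spaces. Arbib et al. close their paper with this case in the plane. They ask in particular about their Barrier Lemma, by which the facilities next to the competitor screen it from the rest of the market.

A single competitor also makes hardness difficult to prove. Reductions for pricing problems usually assign budgets to customers one by one. Here there are no budgets, and all outside options are distances from the same point. We therefore encode a hard problem in the competition among B's own facilities.

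Let $m$ be the number of sites of B and $N$ the input length. Our results are of two kinds, and all concern a single competing facility.

(i) *Lower bounds* (Theorem 15). Both problems are strongly $\mathcal{NP}$-hard in the plane for each $\mathcal L_t$-norm, $t=1,2,\dots,\infty$. No opening costs are needed, and the market can lie in a strip whose width is any fixed fraction of the least distance between two facilities. The Exponential Time Hypothesis (ETH) excludes time $f(m)N^{o(\sqrt m)}$. In $\mathbb R^3$, for $2\le t<\infty$, it excludes time $f(m)N^{o(m)}$.

(ii) *Matching algorithms*, with opening costs allowed. Both problems are polynomial on trees (Theorem 5). For the two-level problem, the exponents in (i) are attained by approximation schemes, to which the lower bounds also apply (Corollary 4 and Theorem 7).

**Table 1.** The two-level problem with one competing facility. Bounds involving $\varepsilon$ refer to $(1-\varepsilon)$-optimal solutions.

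| Market | Algorithm | Lower bound |
|---|---|---|
| Line (Arbib et al.) | exact, polynomial | |
| Tree | exact, polynomial | |
| Bounded treewidth | $(N/\varepsilon)^{O(1)}$ | $\mathcal{NP}$-hard on a ring (follows from Arbib et al.) |
| $\mathcal L_t$-plane, planar network | $(N/\varepsilon)^{O(\sqrt m)}$ | strongly $\mathcal{NP}$-hard; no exponent $o(\sqrt m)$ under ETH |
| Euclidean $\mathbb R^3$ | $(N/\varepsilon)^{O(m)}$ | no exponent $o(m)$ under ETH |

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 give metric properties and algorithms. Section 6 proves the lower bounds and, except for its last corollary, can be read directly after Section 3. Section 7 lists open questions.

## 2. Literature review

The two-level problem is a case of unit-demand envy-free pricing, which is $\mathcal{APX}$-hard (Guruswami et al., 2005). Mill pricing with budgets and general access costs is strongly $\mathcal{NP}$-hard (Plyasunov & Panin, 2013), as is graph pricing on planar graphs (Chalermsook, Kintali, Lipton, & Nanongkai, 2012). In these models valuations or budgets can be chosen freely. Chen, Ghosh, and Vassilvitskii (2011) solve a metric model in polynomial time, but the seller there has an outlet at every customer location.

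The closest work is that of Arbib et al. (2020). Their hardness proof starts from KNAPSACK, so it uses large numbers as well as two competing facilities. We know of no earlier hardness result for one competing facility in a normed plane.

Dimension is known to matter in location problems without prices. The one-round discrete Voronoi game is polynomial on a line and $\Sigma_2^p$-hard in the plane (de Berg, Kisfaludi-Bak, & Mehr, 2019). Marx and Pilipczuk (2015) obtain optimal square-root exponents for planar packing and covering by separating the Voronoi diagram of a solution. Cohen-Addad, de Mesmay, Rotenberg, and Roytman (2018) use the moment curve to show that such savings disappear for clustering in slightly higher dimension.

We borrow several tools:

- The planar algorithm adapts the approach of Marx and Pilipczuk, with a decomposition in the style of Eppstein (2000).
- Rounding prices while discounting the dearer items more is a standard device, usually credited to Nisan; see Chawla, Hartline, and Kleinberg (2007).
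- Our auxiliary problem uses the idea of Grid Tiling (Marx, 2007) and Sidon sets. Blank et al. (2026) use related additive constraints for Euclidean $k$-center.
- Demand curves with many equally good prices are common in pricing, and it is classical that points on the moment curve are pairwise Voronoi neighbours.

The main new ingredient is the market of Sections 6.2 and 6.3. It imposes arbitrary lists of admissible price differences along the edges of a Delaunay graph, with one competitor and no opening costs.

## 3. General assumptions and problem statement

Firm A holds facility $0$, so $F_A=\{0\}$, and charges $\pi_0\ge0$. Firm B has sites $F_B=\{1,\dots,m\}$ with opening costs $c_k\ge0$. There are $n$ unit-demand customers. They are listed individually, and several may share a position.

The market is either a connected network with positive rational edge lengths, or a set of rational points in $\mathbb R^2$ or $\mathbb R^3$ under a fixed $\mathcal L_t$-norm. Distance is denoted by $d$. Customers behave as in Arbib et al. (2020).

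**Assumption 1.** A customer at $v$ chooses an open facility $k$ minimizing $\pi_k+d(v,k)$. Ties favour Firm B, then the higher price (that is, the closer facility), then the lower index.

Let $n_k$ be the number of customers choosing $k$.

**Problem 1.** Given $\pi_0$, choose open facilities in $F_B$ and non-negative prices maximizing $B(\pi)=\sum_{k\text{ open}}(n_k\pi_k-c_k)$. The optimum is denoted by $B^*(\pi_0)$.

**Problem 2.** Choose $\pi_0$ maximizing $n_0\pi_0$, given that Firm B reacts optimally.

Our lower bounds hold however B selects among its optimal reactions.

**Observation 1.** Closing a facility does not affect the customers of other facilities. Thus closing all facilities with negative prices cannot lower the profit, and allowing negative prices does not change $B^*$.

**Observation 2.** Adding $\tau$ to every price, including $\pi_0$, preserves all choices. If B serves $\nu$ customers, its profit changes by $\nu\tau$.

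**Observation 3.** Fix the assignment induced by a solution, and close the unused facilities. The requirement that every customer be assigned to a cheapest facility is a system of difference constraints that bounds all prices from above. Its componentwise largest solution earns at least as much as the original one, by Assumption 1. So an optimum exists, and it can be taken integral if $\pi_0$ and the distances are integral. Moreover, any facility with a customer satisfies $\pi_k\le\pi_0+d(0,k)$.

## 4. Metric properties on networks

Subdivide the network so that all customers and sites are vertices. Give each $k\in F_B$ a finite set $\Pi_k$ of non-negative prices. An *offer* is either $(0,\pi_0)$ or a pair $(k,\pi)$ with $\pi\in\Pi_k$. Every vertex ranks the offers by Assumption 1, whose tie-breaking order is the same at all vertices.

**Proposition 1.** *Let $w$ lie on a shortest path from $v$ to the site of an offer $q$. If $w$ ranks $q'$ above $q$, so does $v$.*

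**Proof.** Going from $w$ to $v$ raises the cost of $q$ by exactly $d(v,w)$ and that of $q'$ by at most $d(v,w)$. A tie at $v$ therefore implies a tie at $w$, which is broken in the same way. □

Fix a shortest-path tree towards each site. A labelling $f$ of the vertices by offers is *consistent* if:

- (C1) for adjacent $v,w$, vertex $v$ ranks $f(v)$ at least as high as $f(w)$;
- (C2) unless $v$ is the site of $f(v)$, the next vertex towards that site also has label $f(v)$;
- (C3) the site of facility $0$ ranks its own label at least as high as $(0,\pi_0)$.

A vertex labelled $(k,\pi)$ with $k\ne0$ earns a *reward* of $\pi$ per customer located there, less $c_k$ if it is the site of $k$. Other vertices earn nothing.

**Lemma 2.** *The largest total reward of a consistent labelling equals the largest profit attainable with prices in the sets $\Pi_k$.*

**Proof.** Given a solution, label each vertex by its favourite available offer. Then (C1) and (C3) are immediate, and (C2) follows from Proposition 1. The reward is at least the profit.

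Conversely, take a consistent $f$ and open the offers it uses. By (C2) each of them labels its own site, so no facility gets two prices. Let $q$ be one of these offers or $(0,\pi_0)$. The site of $q$ ranks its label at least as high as $q$. By Proposition 1 and (C1), this property propagates along every shortest path leaving the site. Hence every vertex carries its favourite offer, and reward equals profit. □

**Lemma 3.** *Number the open facilities of a solution so that $0\le\pi_1\le\pi_2\le\cdots$. Lower each $\pi_k$ by an amount in $[2k\delta,(2k+1)\delta]$, change each distance by less than $\delta/2$, and close the facilities with negative prices. The profit falls by at most $3nm\delta$.*

**Proof.** Before the closures, a former customer of $k$ strictly prefers $k$ to $0,1,\dots,k-1$. It therefore pays at least $\pi_k-3m\delta$. A former customer of A contributes at least $-3m\delta$. Now apply Observation 1. □

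**Corollary 4.** *Finding a $(1-\varepsilon)$-optimal solution of Problem 1 reduces, in time polynomial in $N/\varepsilon$, to solving an instance with rational distances and price sets $\Pi_k$ of size polynomial in $N/\varepsilon$. It can thus be done in time $(N/\varepsilon)^{O(m)}$ in general, and in time $(N/\varepsilon)^{O(1)}$ on networks of bounded treewidth.*

**Proof.** Let $U\le B^*$ be the best profit with at most one open facility. It is found by trying, for each site, the prices that make some customer indifferent. For a fixed norm this involves only algebraic numbers of bounded degree.

Take an optimum with as few open facilities as possible. By Observation 1, each of them satisfies $0<n_k\pi_k-c_k\le U$. If $U=0$ we are done. Otherwise choose a rational $\delta$ between $\varepsilon U/(12nm)$ and $\varepsilon U/(6nm)$, and round any irrational distances with error below $\delta/2$. Let $\Pi_k$ consist of the non-negative multiples of $\delta$ in
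$$\bigcup_{r=1}^n\,[\,c_k/r-3m\delta,\ c_k/r+U\,].$$
Apply Lemma 3 once to pass to the restricted instance and once to return. The total loss is at most $6nm\delta\le\varepsilon B^*$.

Enumeration gives the first time bound. For the second, each constraint and reward in Lemma 2 involves one vertex or one edge, so the usual dynamic program over a tree decomposition applies. □

## 5. Algorithms for trees and planar markets, $|F_A|=1$

### 5.1. Problems 1 and 2 on a tree

**Theorem 5.** *On a tree, Problem 1 is solvable in polynomial time. The supremum of A's revenue in Problem 2 is also computable in polynomial time, together with a price that attains it when B's ties are resolved in A's favour.*

**Proof.** Move facility $0$ to a new root, joined to its old position by an edge of length zero. A *plan* assigns a facility $f(v)$ to each vertex so that $f(\text{root})=0$ and (C2) holds. The vertices assigned to a facility form a subtree containing its site.

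Each used $k\ne0$ thus has a unique top vertex $w$, whose parent is assigned to some $j\ne k$. Starting from $\hat\pi_0=\pi_0$, define
$$\hat\pi_k=\hat\pi_j+d(w,j)-d(w,k).\tag{1}$$
The *value* of the plan is the profit obtained if customers follow it at prices $\hat\pi$.

Any solution yields a plan, in which each vertex other than the root takes its favourite facility. Since $w$ prefers $k$ to $j$, induction gives $\pi_k\le\hat\pi_k$. So the profit is at most the value of this plan.

Conversely, take any plan and put $u(v)=\hat\pi_{f(v)}+d(v,f(v))$. By (1), $u$ changes along each edge by at most the length of that edge. At the site of a used facility $q$ it equals $\hat\pi_q$. Hence $u(v)\le\hat\pi_q+d(v,q)$, and every planned choice is a cheapest one. Open the used facilities with $\hat\pi_k\ge0$. By Assumption 1, each customer pays B at least the planned amount. Thus $B^*$ is the largest value of a plan.

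Let $n(w)$ be the number of customers in the subtree of $w$. A plan assigning $\nu$ customers to B has value
$$\nu\pi_0+\sum_{k\ne0\text{ used}}\bigl[n(w)\bigl(d(w,j)-d(w,k)\bigr)-c_k\bigr].$$
Each summand depends only on the labels at the ends of one edge. Dynamic programming over (vertex, label, customer count) gives the largest sum $\beta_\nu$ for every $\nu$, and
$$B^*(\pi_0)=\max_\nu\,(\beta_\nu+\nu\pi_0).$$
This solves Problem 1.

By Observations 1 and 2, the number of customers served by an optimal reaction to $\pi_0>0$ is a subgradient of this convex function. Its last slope is $n$, since a plan can assign everyone to one facility of B. So A's supremum is the largest value of $\pi_0\cdot(n-\text{left slope})$ over the positive breakpoints, or zero if there are none. A reaction attaining it is obtained by shifting one that is optimal just below the breakpoint. □

### 5.2. Problem 1 in the plane

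**Lemma 6.** *Let a planar graph $G$ have a spanning forest of at most $m+1$ rooted trees. Then $G$ has a tree decomposition in which each bag is a union of $O(\sqrt m)$ forest paths, each running from a vertex to its root.*

**Proof.** We may assume that $G$ is triangulated. Let $G^*$ be its dual with the duals of the forest edges removed. This graph is connected, and by Euler's formula its cycle rank is at most $m$. An $r\times r$ grid has cycle rank $(r-1)^2$, and a planar graph with no $r\times r$ grid minor has treewidth $O(r)$ (Robertson, Seymour, & Thomas, 1994). Hence $G^*$ has a tree decomposition of width $O(\sqrt m)$.

In each bag, replace every face by the root paths of its three corners. Every edge of $G$ is then covered. A vertex $v$ is contributed by exactly the faces touching the subtree below $v$. A closed walk around that subtree visits all these faces and crosses at most one forest edge, the parent edge of $v$. These faces are therefore connected in $G^*$, so the bags containing $v$ form a subtree. □

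**Theorem 7.** *On a planar network or in an $\mathcal L_t$-plane, a $(1-\varepsilon)$-optimal solution of Problem 1 can be found in time $(N/\varepsilon)^{O(\sqrt m)}$. On a planar network where $\pi_0$ and the lengths are polynomially bounded integers, an optimum can be found in time $N^{O(\sqrt m)}$.*

**Proof.** In the plane, draw all segments from customers to sites and split them where they meet. The resulting planar network preserves customer–site distances, and its lengths can be rounded as Corollary 4 requires. By that corollary, or by Observation 3 in the integral case, it remains to find a best consistent labelling.

A *guess* is a partial labelling obtained by choosing $O(\sqrt m)$ pairs (vertex, offer) and giving each offer, without conflicts, to the fixed path from its vertex to its site. A *state* is a guess with domain $Z$ together with a component $Q$ of $G-Z$. We start from the empty guess and the whole graph.

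To evaluate a state, try every guess whose domain $Z'$ meets $Q$, contains the neighbours of $Q$ with their old labels, and violates none of (C1)–(C3) within $Z'$. Add the reward of $Z'\cap Q$ to the values of the components of $G-Z'$ inside $Q$, and keep the maximum. Each edge is checked when its second end is labelled, so the result is the reward of a consistent labelling.

To see that the optimum is reached, apply Lemma 6 to the forest that (C2) defines for an optimal labelling. Every bag is then a guess, and any non-empty bag can be used first. Given a bag $Z$ and a component $Q$ of $G-Z$, the nearest bag meeting $Q$ contains all neighbours of $Q$, so it is an admissible next guess. The number of states and transitions is within the stated bounds. □

## 6. Two- and three-dimensional metric problem, $|F_A|=1$

From now on $c_k=0$. We reduce from CLIQUE: given a graph $\Gamma$ on $\{1,\dots,J\}$ and an integer $2\le\kappa\le J$, decide whether $\Gamma$ has $\kappa$ pairwise adjacent vertices. This problem is $\mathcal{NP}$-hard. Under ETH, it has no algorithm with running time $f(\kappa)J^{o(\kappa)}$ for any computable $f$ (Chen, Huang, Kanj, & Xia, 2006).

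### 6.1. Lists of differences

A *list system* is an acyclic digraph $H=(\{0,\dots,m\},E)$ with a finite list $S_e$ of non-negative integers on each arc. We require that $0\in S_e$ for all $e$, that $01\in E$, and that every vertex $k\neq0$ has an entering arc.

A *solution* is an integer vector $g$ with $g_0=0$ and $g_k-g_j\in S_{jk}$ for all $jk\in E$. The zero vector is always a solution.

We use two digraphs:

- The *grid* has vertices $(x,y)\in\{0,\dots,\kappa\}^2$ and all arcs with steps $(1,0)$, $(0,1)$ and $(1,1)$. Vertices $(0,0)$ and $(1,0)$ are named $0$ and $1$.
- The *tournament* has vertices $0,\dots,\kappa$ and all arcs $jk$ with $j<k$.

**Lemma 8.** *On either digraph one can construct, in polynomial time, lists of polynomially bounded integers with the following property. If $\Gamma$ has a $\kappa$-clique, some solution has $g_1\ge1$. Otherwise zero is the only solution.*

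**Proof.** On the grid, give horizontal arcs the list $\{0,\dots,J\}$ and vertical arcs the list $(J+1)\{0,\dots,J\}$. The diagonal entering $(x,y)$ receives $0$ and the numbers $u+(J+1)v$, where $u,v$ are vertices of $\Gamma$ that are equal if $x=y$ and adjacent otherwise.

In each cell, the diagonal difference is the sum of a horizontal and a vertical difference in two ways. Digits in base $J+1$ are unique, so opposite sides of the cell have equal differences. A solution is thus given by a horizontal value $u_x$ for each column of cells and a vertical value $(J+1)v_y$ for each row. The diagonal lists force either that all these values vanish, or that $u_x=v_x$ for all $x$ and $u_1,\dots,u_\kappa$ is a clique. Conversely, any clique gives such a solution.

On the tournament, put $\phi(r)=r+(\kappa J+1)r^2$ for $0\le r\le\kappa J$. A positive difference $\phi(r)-\phi(r')$ determines $r-r'$ and $r^2-r'^2$, and hence $r$ and $r'$. Write $\phi_{k,v}=\phi((k-1)J+v)$. For $j,k\geq1$, set
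$$S_{0k}=\{0\}\cup\{\phi_{k,v}:1\le v\le J\},\qquad S_{jk}=\{0\}\cup\{\phi_{k,v}-\phi_{j,u}:uv\text{ an edge of }\Gamma\}.$$
For $1\le j<k$, these lists allow precisely $g_j=g_k=0$, or $(g_j,g_k)=(\phi_{j,u},\phi_{k,v})$ with $u,v$ adjacent. The claim follows. □

### 6.2. The market associated with a list system

Each vertex of $H$ becomes a facility, with $0$ the competitor. Choose distinct integer *levels* $X_k$ that increase along arcs, with $X_0=0$. Let the integer $z\ge100$ bound $m$, $|E|$, the levels and the list entries. Set
$$\eta=z^{-9},\qquad\theta=z^{-4},\qquad T=z^7,\qquad M=z^{17},$$
and let $L\ge z^{40}$ be a power of $z$.

**Definition 1.** A *layout* consists of facility positions $p_k$, *nominal prices* $P_k$ with $P_0=0$, *homes* $u_k$ for $k\ne0$, and *test points* $w_{e,s}$ for $e\in E$ and $s\in S_e$. Writing $\gamma_q(v)=P_q+d(v,p_q)$, we require the following.

- (L1) For $k\neq0$ and $q\ne k$,
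$$|P_k-LX_k|\le M,\quad d(p_0,p_k)\le LX_k+M,\quad d(u_k,p_k)\le M,\quad d(p_q,p_k)\ge L-M.$$
- (L2) The difference $\gamma_q(u_k)-\gamma_k(u_k)$ is at least $z^3$ for all $q\ne k$. It is at most $3z^3$ for some $q$ with $X_q<X_k$.
- (L3) At $w=w_{jk,s}$ we have $|\gamma_j(w)-\gamma_k(w)-s|\le\eta$, and $\gamma_q(w)-\gamma_k(w)\ge z^{12}$ for all $q\ne j,k$.

Layouts are built in Section 6.3. Suppose for now that one is given.

The numbers of customers come from a flow on $H$. On $e=jk$ the flow is $\lambda_e=\mu_e(X_k-X_j)$, with $\mu_e$ a positive integer. Select one entering arc for every $k\ne0$, and put $\mu_e=1$ on the other arcs. Process the vertices by decreasing level. On the selected arc entering $k$, take the least $\mu_e$ for which $\lambda_e$ exceeds the flow leaving $k$.

The net inflow $b_k$ then satisfies $1\le b_k\le\sum_{j:\,jk\in E}(X_k-X_j)$. Thus $\sum_{k\neq 0} b_k\le z^2$. As $H$ is acyclic, $\lambda_e\le z^2$ for every arc, and $\sum_e\lambda_e\le z^3$. Put $b'_1=b_1+\theta$, and $b'_k=b_k$ for $k>1$. There are two kinds of customers.

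- *Residents.* For each $k\ne0$, place $b'_kL$ customers at $u_k$. There are at most $2z^2L$ residents.
- *Testers.* For each arc $e$ and each $r=0,\dots,T-1$, place a group of $\mu_e$ customers at $w_{e,s}$, where $s$ is the largest element of $S_e$ not exceeding $r$. We call $s$ the *threshold* of the group. There are at most $z^{10}$ testers.

Take $\pi_0=0$. For any real price vector, write
$$h_k=\pi_k-P_k,\qquad \Delta_{jk}=h_k-h_j,\qquad \Phi(\pi)=\frac{B(\pi)-B_0}{L},$$
where
$$B_0=B_1+LT\sum_{jk\in E}\mu_{jk}X_k,\qquad B_1=L\sum_{k\neq 0} b'_kP_k.$$
Call $\pi$ *regular* if, for every $k\neq0$, the residents at $u_k$ choose $k$ and $-4z^{11}\le h_k\le3z^4$.

Under regular prices, (L3) confines the testers of $e=jk$ to $j$ and $k$. A group with threshold $s$ chooses $k$ if $\Delta_e<s-\eta$, and $j$ if $\Delta_e>s+\eta$. A tester choosing $q$ pays B the amount $LX_q$ up to an error of $2M$; this also holds for $q=0$.

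Let $l_e$ be the number of groups of $e$ that choose $j$. Since $h_0=0$, we have $\sum_kb_kh_k=\sum_e\lambda_e\Delta_e$. Therefore
$$\Bigl|\,\Phi(\pi)-\theta h_1-\sum_{e}\lambda_e(\Delta_e-l_e)\Bigr|\le z^{-10}.\tag{2}$$

*Simple numerical example.* Let $S_e=\{0,2,5\}$ and ignore $\eta$. Two groups have threshold $0$, three have threshold $2$, and the rest have threshold $5$. Then $\Delta_e-l_e$ equals $\Delta_e$ for $\Delta_e\le0$, equals $\Delta_e-2$ on $(0,2]$, and equals $\Delta_e-5$ on $(2,5]$. Just above $5$ it falls by almost $T$. Its three peaks are equally high and lie exactly at the listed differences.

Call a price vector *near-optimal* if $B(\pi)\ge B^*(0)-1$. Negative prices and closed facilities are allowed here.

**Lemma 9.** *If $g$ is a solution and $\pi$ is near-optimal, then $\Phi(\pi)\ge\theta g_1-z^{-5}$.*

**Proof.** Consider the prices given by $h_k=g_k-2\eta X_k$. Since $-1\le h_k\le z^2$, they are regular by (L2). On $e=jk$ we have $\Delta_e\le g_k-g_j-2\eta$, and every group with $r\ge g_k-g_j$ has threshold at least $g_k-g_j$. Hence $l_e\le g_k-g_j$. By (2), these prices achieve
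$$\Phi\ \ge\ \theta g_1-2\eta\sum_kb'_kX_k-z^{-10}\ \ge\ \theta g_1-5z^{-6}.$$
A near-optimal vector loses at most a further $1/L$. □

**Lemma 10.** *Every near-optimal price vector is regular.*

**Proof.** Lemma 9 with $g=0$ gives $B(\pi)\ge B_1-L$. By Observation 3 and (L1), no customer pays more than $Lz+M$. So the testers together pay at most $2z^{11}L$.

A resident at $u_k$ who chooses $q\ne0$ pays at most $d(u_k,p_0)-d(u_k,p_q)$. By (L1), this is at most $P_k+3M$, and at most $P_k+5M-L$ if $q\ne k$. The latter bound also covers a resident who chooses A, because $X_k\ge1$. Each home has at least $L$ residents. If those of some $u_k$ did not choose $k$, we would get
$$B(\pi)\le B_1+10z^2ML-L^2+2z^{11}L<B_1-L,$$
a contradiction.

Thus every facility is open and serves its residents. By (L2), $h_k\le h_q+3z^3$ for some $q$ of lower level. Induction from $h_0=0$ gives $h_k\le3z^4$.

Finally,
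$$B_1-L\le B(\pi)\le B_1+L\sum_kb'_kh_k+2z^{11}L,$$
so $\sum_kb'_kh_k\ge-3z^{11}$. The positive terms of this sum total at most $6z^6$, and $b'_k\ge1$. Hence $h_k\ge-4z^{11}$. □

**Proposition 11.** *Let $\pi$ be near-optimal.*

*(a) If zero is the only solution, then $\Phi(\pi)\le z^{-5}$ and $h_1<1/2$. Moreover, Firm A earns nothing in Problem 2, whatever its price.*

*(b) If some solution has $g_1\ge1$, then $\Phi(\pi)\ge z^{-4}-z^{-5}$ and $h_1>1/2$. Moreover, at price $1/n$ Firm A keeps a customer under every optimal reaction.*

**Proof.** By Lemma 10, $\pi$ is regular. For $e=jk$, let $\sigma_e$ be the least threshold of a group choosing $k$, with $\sigma_e=T$ if there is none. All groups with $r<\sigma_e$ choose $j$, so $l_e\ge\sigma_e$. Lemma 9 and (2) give
$$-z^{-5}\le\Phi(\pi)\le\theta h_1+\sum_e\lambda_e(\Delta_e-\sigma_e)+z^{-10}.\tag{3}$$
If some $\sigma_e$ were $T$, the right side would be at most
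$$\sum_kb'_kh_k-T+1\le6z^6-z^7+1,$$
which is impossible. Thus $\sigma_e\in S_e$ and $\Delta_e\le\sigma_e+\eta$ for every arc. In particular $h_1\le z+\eta$. Isolating one term of (3) now gives
$$\lambda_e(\sigma_e-\Delta_e)\le\theta(z+\eta)+z^3\eta+z^{-10}+z^{-5}\le2z^{-3}.$$
Hence $|\Delta_e-\sigma_e|\le2z^{-3}$.

Define $g_k$ by summing $\sigma_e$ along the selected arcs from $0$ to $k$. Then $|h_k-g_k|\le2z^{-2}$. On every arc $jk$, the integers $g_k-g_j$ and $\sigma_{jk}$ differ by less than one, so they coincide. Thus $g$ is a solution, and (3) yields
$$\Phi(\pi)\le\theta(g_1+\eta)+z^3\eta+z^{-10}\le\theta g_1+z^{-5}.$$
Since $\theta>2z^{-5}$, Lemma 9 shows that $g$ maximizes $g_1$ among all solutions. This proves the claims on $\Phi$ and $h_1$.

In case (a), all $\sigma_e$ vanish and $\Delta_e\le\eta$, so B serves all $n$ customers. Applying this to an optimum, Observation 2 gives $B^*(\tau)\ge B^*(0)+n\tau$ for $\tau>0$. A reaction to $\tau$ that serves $\nu<n$ customers earns at most $B^*(0)+\nu\tau$, by Observations 1 and 2. It is therefore not optimal.

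In case (b), take an optimal reaction to $\pi_0=1/n$ and subtract $1/n$ from all prices. The choices are unchanged, and the profit is at least $B^*(1/n)-1\ge B^*(0)-1$. The shifted vector is thus near-optimal and has $h_1>1/2$. So the testers of arc $01$ with threshold $0$ choose Firm A. □

### 6.3. Layouts close to a line

Set $K=z^{14}$. In each construction below, the inequalities of Definition 1 hold with slack at least $\eta/2$.

**Lemma 12.** *In the $\mathcal L_1$-plane and the $\mathcal L_\infty$-plane, the grid has a layout lying within distance $O(zK)$ of a line.*

**Proof.** The two planes are isometric through $(x,y)\mapsto(x+y,x-y)$, so we consider $\mathcal L_1$. Assign the levels $0,\dots,m$ in non-decreasing order of $x+y$. For $k=(x,y)$, put
$$p_k=(LX_k,\ 2K(x-y)),\qquad P_k=LX_k-K(x+y).$$

Consider $w=p_k+(-\alpha,\beta)$ with $0\le\alpha\le K$ and $|\beta|\le2K$. If $X_q>X_k$, then $\gamma_q(w)-\gamma_k(w)\ge L/2$. If $X_q<X_k$, let $(x',y')$ be the grid vector from $q$ to $k$. Then $x'+y'\ge0$ and
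$$\gamma_q(w)-\gamma_k(w)=K(x'+y')+|2K(x'-y')+\beta|-2\alpha-|\beta|.\tag{4}$$

For an arc $jk$ and $0\le s\le2z^3$, define $w_{jk,s}$ by the following choice.

| Step of the arc | $\alpha$ | $\beta$ |
|---|---|---|
| $(1,1)$ | $K-s/2$ | $0$ |
| $(0,1)$ | $0$ | $(3K-s)/2$ |
| $(1,0)$ | $0$ | $-(3K-s)/2$ |

In each row, (4) equals $s$ for $q=j$. For any other $q$ of lower level, we claim that (4) is at least $K$ when $s=0$, and hence at least $K-s$ in general. The first two rows require, respectively,
$$x'+y'+2|x'-y'|\ge3,\qquad x'+y'+\bigl|2(x'-y')+\tfrac32\bigr|\ge\tfrac52.$$
Both follow by considering $x'+y'=0$, $1$, $2$ and $\ge3$. Here $x'-y'$ has the parity of $x'+y'$, and $(x',y')$ is neither zero nor the step of the arc. The third row is symmetric to the second. This proves (L3).

For the home $u_k$, take $w_{jk,s}$ with $s=2z^3$ and any entering arc $jk$. Then (L2) holds, and (L1) is immediate. □

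For the other norms, we stretch a Euclidean drawing along one axis. Below, $|\cdot|$ is Euclidean length, $X(v)$ is the first coordinate of $v$, and $\mathbf e$ is the first unit vector.

**Definition 2.** An *empty-ball drawing* of $H$ in $\mathbb R^D$ consists of integer points $a_q$, with $a_0=0$, whose first coordinates form a system of levels, and an integer centre $o_e$ for each arc. For $e=jk$, the vector $a_k-o_e$ must not be parallel to $\mathbf e$, and
$$\rho_e:=|a_j-o_e|=|a_k-o_e|<|a_q-o_e|\qquad\text{for all }q\ne j,k.$$

**Lemma 13.** *The grid has an empty-ball drawing in $\mathbb R^2$, and the tournament has one in $\mathbb R^3$. Both have coordinates bounded by a polynomial in $\kappa$.*

**Proof.** For the grid, put $r=\kappa+1$, $v_1=(2r,4r)$ and $v_2=(2r+2,-2r)$. Place $(x,y)$ at $xv_1+yv_2$, and let $o_e$ be the midpoint of the arc. The first coordinates are distinct because $r$ and $r+1$ are coprime and $r>\kappa$. No arc is horizontal. In the identity
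$$|\alpha v_1+\beta v_2|^2=\bigl(v_1\!\cdot\!(v_1+v_2)\bigr)\alpha^2+\bigl(v_2\!\cdot\!(v_1+v_2)\bigr)\beta^2+(-v_1\!\cdot\! v_2)(\alpha-\beta)^2,$$
all three coefficients are positive.

Now $2(a_q-o_e)=\alpha v_1+\beta v_2$, where $(\alpha,\beta)$ is congruent modulo 2 to the step of $e$. So two prescribed members of $\alpha,\beta,\alpha-\beta$ are odd. The length is least exactly when these two are $\pm1$ and the third is zero, that is, at the ends of $e$.

For the tournament, put $a(x)=2(x,x^2,x^3)$ and $a_k=a(k)$. Given $j<k$, consider
$$Q(x)=(x-j)^2(x-k)^2\bigl((x+j+k)^2+2(j+k)^2-2jk+1\bigr).$$
This integer polynomial is non-negative and vanishes only at $j$ and $k$. Its coefficients of $x^6,x^5,x^4$ are $1,0,1$. Hence $|a(x)-o|^2-4Q(x)$ is constant for a suitable integer vector $o$, which we take as $o_{jk}$. The distance from $o$ to the curve is least exactly at $j$ and $k$. The non-zero vector $a_k-o$ is orthogonal to the tangent $(1,2k,3k^2)$, so it is not parallel to $\mathbf e$. □

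**Lemma 14.** *Fix $2\le t<\infty$ and $D\in\{2,3\}$. An empty-ball drawing with polynomially bounded coordinates yields a layout in $(\mathbb R^D,\mathcal L_t)$, with $z$ polynomially bounded and $L$ any sufficiently large fixed power of $z$. The layout lies within distance $O(z\sqrt{KL})$ of a line.*

**Proof.** Consider an arc $e=jk$. By integrality, $|a_q-o_e|-\rho_e\ge1/(2\rho_e+1)$ for $q\ne j,k$, and $\rho_e-|X(a_k-o_e)|\ge1/(2\rho_e)$. After multiplying the drawing by $\lceil4\max_e\rho_e+2\rceil$, we may assume
$$|a_q-o_e|\ge\rho_e+2,\qquad X(o_e)+\rho_e\ge X(a_k)+1.\tag{5}$$
Use the levels $X_q=X(a_q)$, and let $z$ also bound all $|a_q|$, $|o_e|$ and $\rho_e+1$.

In this proof, $o(1)$ denotes a quantity of absolute value at most $z^c/\sqrt L$, where $c$ depends only on $t$. A large enough fixed power $L$ of $z$ makes all these quantities smaller than $\eta/10$.

*The stretching map.* Write $v=(X,Y)$ with $Y\in\mathbb R^{D-1}$. Let $Y\mapsto Y^\perp$ be a fixed linear Euclidean isometry onto the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)$. Define
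$$\Psi(v)=D^{-1/t}\Bigl((L+K)X\,\mathbf 1+\sqrt{\tfrac{2DK(L+K)}{t-1}}\;Y^\perp\Bigr),\qquad \operatorname{ex}(v)=\|\Psi(v)\|_t-LX.$$
By the power mean inequality, $\|\Psi(v)\|_t\ge(L+K)|X|$, with equality when $Y=0$. For small $y$ orthogonal to $\mathbf 1$, Taylor's formula gives
$$D^{-1/t}\|\mathbf 1+y\|_t=1+\tfrac{t-1}{2D}|y|^2+O(|y|^3).$$
Consequently, with $\psi(v)=|v|^2/X$,
$$\operatorname{ex}(v)=K\psi(v)+o(1)\qquad\text{if }|v|\le3z\text{ and }X\ge z^{-2}.\tag{6}$$

We also need
$$\operatorname{ex}(v)\ge3zK\qquad\text{if }1\le|v|\le3z\text{ and }X<z^{-2}.\tag{7}$$
If $|Y|<1/2$, then $X\le-1/2$ and $\operatorname{ex}(v)\ge L/2$. Otherwise, the triangle inequality and (6) give
$$\|\Psi(v)\|_t\ge\|\Psi(z^{-2},Y)\|_t-(L+K)(z^{-2}-X)=(L+K)X+Kz^2|Y|^2+o(1).$$
So $\operatorname{ex}(v)\ge K(z^2/4-3z)-1$, which proves (7).

Put $p_q=\Psi(a_q)$ and $P_q=LX_q$. Then, for every point $\xi$,
$$\gamma_q(\Psi(\xi))=LX(\xi)+\operatorname{ex}(\xi-a_q).\tag{8}$$

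*Test points.* Fix $e=jk$ and omit it from the notation. For $R\in[\rho,\rho+1]$, let $\xi=o+R\mathbf e$ and $v_q=\xi-a_q$, so that $|v_q|\le3z$. Expanding the square shows that, whenever $X(v_q)>0$,
$$\psi(v_q)=2R+\frac{|a_q-o|^2-R^2}{X(v_q)}.\tag{9}$$
By (5), $X(v_j)>X(v_k)\ge1$. Hence $\psi(v_k)\le2R$, and
$$K\bigl(\psi(v_j)-\psi(v_k)\bigr)=\frac{K(R^2-\rho^2)(X_k-X_j)}{X(v_j)X(v_k)}.$$
This is $0$ at $R=\rho$ and at least $K/(9z^2)>z$ at $R=\rho+1$. For $s\in S_e$, choose $R$ at which it equals $s$, and put $w_{e,s}=\Psi(\xi)$. The first part of (L3) follows from (6) and (8).

For $q\ne j,k$, (5) gives $|v_q|\ge1$ and $|a_q-o|^2-R^2\ge1$. Either (6) and (9) apply, or (7) does. In both cases
$$\operatorname{ex}(v_q)\ge2RK+K/(3z)-1,$$
whereas $\operatorname{ex}(v_k)\le2RK+1$. This proves the second part of (L3).

*Homes.* Let $\psi_k$ be the least value of $\psi(a_k-a_q)$ over all $q$ of lower level than $k$. Then $1\le\psi_k\le4z^2$. Put
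$$\alpha=K\psi_k/2-z^3,\qquad u_k=\Psi\Bigl(a_k-\frac{\alpha}{L+K}\,\mathbf e\Bigr).$$
We have $d(u_k,p_k)=\alpha$ and $\gamma_k(u_k)=LX_k+\alpha$. For $q$ of lower level, (6) and (8) give
$$\gamma_q(u_k)-\gamma_k(u_k)=K\psi(a_k-a_q)-2\alpha+o(1).$$
The least of these values is $2z^3+o(1)$. For $q$ of higher level, the difference is at least $L-\alpha$. This proves (L2).

For (L1), note that $\alpha\le2z^2K$, that $d(p_0,p_k)\le LX_k+z^2K+1$ by (6), and that distinct facilities are at least $L$ apart. Finally, every point used is $\Psi(\xi)$ with $|\xi|\le2z$. It therefore lies within $O(z\sqrt{KL})$ of the line $\mathbb R\mathbf 1$. □

### 6.4. The lower bounds

Call a market *$\zeta$-thin* if all its points lie within distance $\zeta d_{\min}$ of a straight line, where $d_{\min}$ is the least distance between two facilities.

**Theorem 15.** *Fix $t\in\{1,2,\dots,\infty\}$ and $\zeta>0$. Consider $\zeta$-thin markets in the $\mathcal L_t$-plane with one competing facility, no opening costs, and integer coordinates bounded by a polynomial in $n$.*

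*(a) Problem 1 is $\mathcal{NP}$-hard, even with $\pi_0=0$ and an additive error of 1 allowed. It has no fully polynomial approximation scheme unless $\mathcal P=\mathcal{NP}$.*

*(b) It is $\mathcal{NP}$-hard to decide whether Firm A can earn a positive revenue in Problem 2. Hence it is $\mathcal{NP}$-hard to estimate A's optimal revenue within any factor.*

*(c) Under ETH, for no computable $f$ can Problem 1 or the question in (b) be solved in time $f(m)N^{o(\sqrt m)}$. Nor can a $(1-\varepsilon)$-optimal solution of Problem 1 be found in time $f(m)(N/\varepsilon)^{o(\sqrt m)}$.*

*For such markets in $\mathbb R^3$ with $2\le t<\infty$, the same statements hold with $o(m)$ in place of $o(\sqrt m)$.*

**Proof.** Apply Lemma 8, using the grid in the plane and the tournament in space. Then $m=(\kappa+1)^2-1$ and $m=\kappa$, respectively. Lemmas 12–14 provide a layout in which $z$ and $L$ are bounded by a polynomial in $J$, of degree independent of $\kappa$. As $d_{\min}\ge L$, we can take $z$ and $L$ large enough to make it $(\zeta/2)$-thin.

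Approximate each point within distance $\eta/10$ by one whose coordinates are multiples of $\eta/100$. This takes polynomial time, with the radii $R$ found by bisection. The slack $\eta/2$ absorbs the errors, so we still have a layout.

Build the market of Section 6.2 and multiply all coordinates by $100/\eta$. Prices and profits scale by the same factor, and a solution within 1 of the new optimum is near-optimal before scaling. The number $n\ge L$ of customers, the coordinates and $B^*$ are all polynomially bounded in $J$, and hence in $n$.

By Proposition 11, any one of the following reveals whether $\Gamma$ has a $\kappa$-clique:

- the value $B^*$ up to an error of 1;
- the price of facility 1 in a solution within 1 of the optimum;
- the answer to the question in (b).

Moreover, a $(1-\varepsilon)$-optimal solution is within 1 of the optimum for some $\varepsilon=J^{-O(1)}$. All claims now follow from the hardness of CLIQUE. □

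**Observation 4.** The construction shows that the screening effect of the Barrier Lemma is lost in the plane. On a line without opening costs, the customers beyond A's two neighbouring facilities affect its revenue only through their number on each side (Arbib et al., 2020, Section 5.3).

Take our grid market for a graph with a $\kappa$-clique, and replace the list of the diagonal entering $(\kappa,\kappa)$ by $\{0\}$. Zero becomes the only solution. The number of customers is unchanged, and only testers of this last arc move. Yet by Proposition 11, A's optimal revenue falls from a positive amount to zero.

**Corollary 16.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider networks on graphs of $\mathcal G$ with one competing facility, where sites and customers may lie anywhere along the edges.*

*(a) If $\mathcal G$ contains only forests, Problem 1 is polynomial.*

*(b) If $\mathcal G$ contains a cycle but not every planar graph, Problem 1 is $\mathcal{NP}$-hard and has a fully polynomial approximation scheme.*

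*(c) If $\mathcal G$ contains every planar graph, Problem 1 is strongly $\mathcal{NP}$-hard and has no such scheme unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Part (a) is Theorem 5.

In (b), excluding a planar minor bounds the treewidth (Robertson et al., 1994), so Corollary 4 gives the scheme. For hardness we use Theorem 13 of Arbib et al. (2020). Its proof shows that Problem 1 is $\mathcal{NP}$-hard, with no opening costs, on a segment with a competing facility of price zero at each end. Identify the two ends. On the resulting ring, reaching a facility of B through the identified point costs more than buying there. So all choices are unchanged, and only one competing facility remains.

For (c), draw the horizontal and vertical lines through the points of an $\mathcal L_1$ instance of Theorem 15. They form a planar network of polynomial size with the same distances. □

## 7. Conclusions

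Against a single competing facility, the tractability found by Arbib et al. (2020) extends to tree networks. Unless $\mathcal P=\mathcal{NP}$, it extends to no larger minor-closed class and to no strip of positive relative width in an $\mathcal L_t$-plane. Under ETH, the best exponent of $N/\varepsilon$ for approximating the Euclidean two-level problem has order $1$, $\sqrt m$ and $m$ in dimensions one, two and three.

Some questions remain. Our reduction has an inverse-polynomial gap, so it does not exclude a polynomial algorithm for the planar two-level problem at each fixed accuracy. The three-dimensional bound uses the curvature of the norm, and we have not proved it for $\mathcal L_1$ or $\mathcal L_\infty$. Finally, our markets have many more customers than facilities, and sharp bounds in terms of $n$ would need a more economical construction.
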